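# A lower bound on density of states fluctuations in Rosenzweig-Porter models via local decay times

Claude

*Autonomous unpublished manuscript*

## Abstract

Safonova, Lunkin and Feigel'man expressed the smooth part of the level correlation function of the Lévy Rosenzweig-Porter ensemble through the mean decay time $1/\Gamma$ of a single site. We prove that this local expression is a lower bound on level fluctuations far beyond that ensemble. For independent Gaussian diagonal entries of width $W$ and an arbitrary independent $N\times N$ hopping matrix, the spectral form factor is at least $1-o(1)$ times the return probability, up to an error $2N^{-3}$, whenever $Wt\gg\sqrt{\ln N}$. A weighted version holds for any bounded diagonal density. If the hopping is weak and this density is continuous and positive at the energy considered, the energy-averaged number variance in a window $\Delta\le\omega\ll\Gamma$ is at least $(1-o(1))\,\omega^2/\pi\Delta\Gamma$, where $\Delta$ is the level spacing. No such hopping can therefore preserve Wigner-Dyson rigidity beyond $E_{Th}=\sqrt{\Delta\Gamma/2\pi}$ by more than the square root of a logarithm. In the non-ergodic extended phase of the Lévy ensemble we obtain the predicted expression, with its constant, as a lower bound. The Gaussian ensemble attains the bound at the miniband scale. For Gaussian diagonal disorder we also prove one half of the Bogomolny-Giraud relation, $\bar\chi+D_1\ge1-o(1)$, in a form averaged over the spectrum and over time scales.

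## 1 Introduction

Non-ergodic extended states are defined through eigenvectors, but they are often detected through energy levels. Much of what is known about their level statistics comes from Rosenzweig-Porter (RP) models [2,3], which serve as substitutes for interacting disordered systems. The hopping matrix of an actual system is neither Gaussian nor of mean-field type. It is therefore useful to know which features of RP level statistics are forced by the slow decay of individual sites, whatever the hopping may be.

For the Gaussian RP model, the correlation function of the global density of states (DoS) at $\Delta\ll\omega\ll\Gamma$ is [5]

$$R(\omega)\approx1+\frac{\Delta}{\pi\Gamma}-\frac{\Delta^2}{2\pi^2\omega^2}\Big[1-\cos\frac{2\pi\omega}{\Delta}\,e^{-\omega^2/E_{Th}^2}\Big],\qquad E_{Th}=\sqrt{\frac{\Delta\Gamma}{2\pi}}, \tag{1}$$

where $\Gamma$ is the miniband width. Safonova, Lunkin and Feigel'man [1] derived the same expression for Lévy hopping by a supersymmetric calculation. They identified $1/\Gamma$ with the mean local decay time. At $\omega\gg E_{Th}$ they found $R-1$ to be proportional to the *local* DoS correlation function of Ref. [4].

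The plateau $\Delta/\pi\Gamma$ destroys Wigner-Dyson rigidity at $E_{Th}$, far below the miniband width. Could another hopping matrix, with the same decay times, have a lower plateau and a larger Thouless energy? The variance of the global DoS contains $N$ single-site terms and $N(N-1)$ covariances between different sites. The plateau accounts for the former only, so weak negative covariances would suffice to cancel it.

We prove that this cancellation cannot occur when the diagonal entries are independent. Up to explicit errors, global fluctuations are at least the sum of the local ones, with constant one and for every hopping matrix (Theorems 1 and 2). For weak hopping this makes the plateau a lower bound on the energy-averaged number variance, down to windows of one level spacing (Theorem 3). For Lévy hopping we show that the solution of the cavity equation bounds the true mean decay time from below, so the result needs no unproved input (Theorem 4). A variant of the method bounds level fluctuations in terms of eigenvector entropy (Theorem 5).

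Relations between the form factor and the return probability go back to the semiclassical formula of Ref. [9] and the factorization approximation of Ref. [10]. Bogomolny and Giraud [11] conjectured a relation between compressibility and entropy. Replica calculations cover RP models with finite-variance Wigner or invariant hopping [7]. The closest rigorous results that we know concern particular models: mesoscopic statistics for GUE hopping [6], macroscopic statistics of Lévy matrices [8], and the localized Anderson model [12]. We know of no earlier inequality of the present kind for arbitrary hopping.

Our tool is a reverse Poincaré inequality. General inequalities of this type require bounds on higher derivatives [13]. Here such bounds are replaced by analytic continuation in the diagonal entries, which gives the sharp constant.

Sec. 2 fixes the ensembles and the notation. Sec. 3 derives the reverse Poincaré inequality and the bound on the form factor. Sec. 4 presents the consequences for level correlations, and Sec. 5 discusses their scope. The remaining proofs are in Appendices A-F.

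## 2 Definitions

### 2.1 The matrix ensemble

Let $N\ge3$ and

$$H=D+X,\qquad D=\operatorname{diag}(d_1,\dots,d_N). \tag{2}$$

The $d_j$ are independent, with a common bounded density $p$. The Hermitian matrix $X$ is deterministic, or random and independent of $D$. We assume no moments and no independence of its entries.

Our bounds contain a microscopic time $t_0$ and a weight $0\le\theta\le1$. Either of the following choices may be used.

**(G)** If $p$ is Gaussian with variance $W^2$, put $\theta\equiv1$ and $t_0=\sqrt{5\ln N}/W$. Any further independent diagonal disorder can be included in $X$.

**(D)** For any $p$ and any $h>0$, put

$$\theta(x)=\frac{\inf_{|y-x|<h}p(y)}{p(x)},\qquad t_0=\frac{20\ln N}{h},$$

with $\theta=0$ where $p=0$. For a box distribution, $\theta=1$ on the box except within distance $h$ of its edges.

### 2.2 Global and local correlation functions

For a complex variable $F$ we write $\operatorname{Var}F=\mathbb E|F-\mathbb EF|^2$. The connected form factor and the weighted return probability are

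$$K(t)=\frac1N\operatorname{Var}\operatorname{Tr}e^{itH},\qquad P(t)=\frac1N\sum_j\mathbb E\Big[\theta(d_j)\,\big|(e^{itH})_{jj}\big|^2\Big]. \tag{3}$$

Let $z=E+i\eta$ with $\eta>0$, and $G=(H-z)^{-1}$. Denote by $G^{(j)}$ the resolvent with site $j$ removed, and by $x_j$ the $j$-th column of $X$ without its diagonal entry. The Schur formula reads

$$G_{jj}=\frac1{d_j-\zeta_j},\qquad \zeta_j(z)=z-X_{jj}+\Sigma_j(z),\qquad \Sigma_j=x_j^\dagger G^{(j)}x_j . \tag{4}$$

Here $\zeta_j$ does not depend on $d_j$, and $\operatorname{Im}\zeta_j\ge\eta$. The local DoS, the global DoS and the local decay time are

$$\rho_j=\frac{\operatorname{Im}G_{jj}}{\pi},\qquad \rho_\eta(E)=\frac1N\sum_j\rho_j,\qquad \tau_j=\frac{1}{2\operatorname{Im}\zeta_j}=\frac1{2\eta+2\operatorname{Im}\Sigma_j}. \tag{5}$$

Let $\nu_j$ be the spectral measure of $H$ at site $j$. Integrating (4) over $d_j$ gives the Wegner estimate [14], which also holds conditionally on $X$:

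$$\mathbb E\,\nu_j(d\lambda)\le\|p\|_\infty\,d\lambda . \tag{6}$$

We average over energies in a window of width $\delta$ around $E_0$:

$$\overline{A}=\frac{\int\varphi^2A\,dE}{\int\varphi^2\,dE},\qquad \varphi(E)=\int_{-1}^1(1-|u|)\,e^{-|u|}\,e^{iu(E-E_0)/\delta}\,du . \tag{7}$$

The function $\varphi$ is a convolution of a Fejér kernel with a Lorentzian. It satisfies $0<\varphi\le1$ and inherits from the Lorentzian the bound $|\varphi'|\le\varphi/\delta$. Both $\|\varphi\|_1$ and $\|\varphi\|_2^2$ are constant multiples of $\delta$.

Brackets $\langle\cdot\rangle$ denote the joint average over $H$, the energy $E$ and a uniformly chosen site $j$. The mean decay time is $\bar\tau(\eta)=\langle\tau_j(E+i\eta)\rangle$.

## 3 Analytic continuation and reverse Poincaré inequality

The derivative of $\operatorname{Tr}f(H)$ with respect to $d_j$ is the local quantity $f'(H)_{jj}$. The Poincaré inequality bounds the variance from above by these derivatives. For band-limited $f$ there is an opposite bound.

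**Proposition 1.** *Let $f(\lambda)=\int e^{iu\lambda}m(du)$, where $m$ is a complex measure on $[-T,T]$ with total variation $\|m\|$. In both cases (G) and (D),*

$$\sum_j\mathbb E\big[\theta(d_j)\,|f'(H)_{jj}|^2\big]\le(T+t_0)^2\Big(\operatorname{Var}\operatorname{Tr}f(H)+\frac{2\|m\|^2}{N^2}\Big). \tag{8}$$

*Proof in case (G).* We may assume $\|m\|=1$ and $T>0$. Fix a Hermitian matrix $A$ and a set of sites $J$. Put

$$H=A+W\operatorname{diag}(g),\qquad F(g)=\operatorname{Tr}f(H),$$

where the $g_j$ are independent standard Gaussians for $j\in J$ and vanish otherwise. We show that

$$\sum_{j\in J}\mathbb E|f'(H)_{jj}|^2\le\Big(T+\frac{\sqrt{5\ln N}}{W}\Big)^2\big(\operatorname{Var}F+N^{-2}\big). \tag{9}$$

For Hermitian $B$ and $B'$, Hölder's inequality for Schatten norms gives $|\operatorname{Tr}(e^{B/n}e^{iB'/n})^n|\le\operatorname{Tr}e^B$. The Lie product formula then yields the classical inequality $|\operatorname{Tr}e^{B+iB'}|\le\operatorname{Tr}e^B$. Hence $F$ extends to an entire function with

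$$|F(x+iy)|\le\int|m|(du)\sum_{j=1}^Ne^{-uWy_j}. \tag{10}$$

The right side does not contain $A$. This is why the hopping can be arbitrary.

For $b\ge1$ define $\tilde F(x)=\mathbb E_yF(bx+i\sqrt{b^2-1}\,y)$, with $y$ a standard Gaussian vector indexed by $J$. Put $k_0=W^2T^2$. By (10),

$$|\tilde F|^2\le N^2e^{(b^2-1)k_0}.$$

If $y'$ is another such vector, the mean value property of entire functions gives

$$\mathbb E_{y'}\tilde F\big(x/b+\sqrt{1-b^{-2}}\,y'\big)=\mathbb E\,F\big(x+\sqrt{b^2-1}\,(y'+iy)\big)=F(x).$$

By Mehler's formula [15], the operator on the left multiplies the Hermite component of degree $k$ by $b^{-k}$. The Hermite components $F_k$ of $F$ therefore satisfy

$$\sum_{k\ge0}b^{2k}\|F_k\|_2^2=\|\tilde F\|_2^2\le N^2e^{(b^2-1)k_0}. \tag{11}$$

Consider the probability distribution on $k\ge0$ with weights proportional to $N^{-2}$ at $k=0$ and to $\|F_k\|_2^2$ at $k\ge1$. Since $\sum_kk\|F_k\|_2^2=\mathbb E|\nabla F|^2$, its mean is

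$$\bar k=\frac{W^2\sum_{j\in J}\mathbb E|f'(H)_{jj}|^2}{\operatorname{Var}F+N^{-2}}.$$

Jensen's inequality and (11) give $b^{2\bar k}\le(1+N^4)e^{(b^2-1)k_0}$. If $\bar k>k_0$, take $b^2=\bar k/k_0$ and use $x\ln x-x+1\ge(\sqrt x-1)^2$. This yields

$$\big(\sqrt{\bar k}-\sqrt{k_0}\big)^2\le\ln(1+N^4)\le5\ln N .$$

Thus $\sqrt{\bar k}\le WT+\sqrt{5\ln N}$ in all cases, which is (9).

Now let $J$ contain all sites and average over $X$. The mean conditional variance is at most the full variance, so (8) follows. ∎

Appendix A reduces case (D) to (9). The choice $f(\lambda)=e^{it\lambda}$ gives our first result.

**Theorem 1.** *For every $X$ and every $t>0$, in both cases (G) and (D),*

$$K(t)\ \ge\ \Big(\frac{t}{t+t_0}\Big)^2P(t)-\frac2{N^3}. \tag{12}$$

The limiting prefactor one cannot be increased. Indeed, for $X=0$ in case (G) one has $P=1$ and $K=1-e^{-W^2t^2}$.

## 4 Level correlations: bounds and asymptotics

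### 4.1 Arbitrary hopping

Theorem 1 can be localized in energy and extended to general test functions. The proof is in Appendix B.

**Theorem 2.** *There is an absolute constant $C$ such that, in both cases (G) and (D), for every $X$, every Borel function $g\in L^1\cap L^2$, every $\delta>0$ and every $0<\epsilon<1$,*

$$\overline{\operatorname{Var}\operatorname{Tr}g(H-E)}\ \ge\ (1-\epsilon)N\big\langle\theta(d_j)\,|g(H-E)_{jj}|^2\big\rangle-\frac C\epsilon\Big(t_0+\frac1\delta\Big)N\|p\|_\infty\|g\|_1^2-\frac{C\|g\|_2^2}{N^2\delta}. \tag{13}$$

For example, let $\Pi$ be the spectral projector onto an interval. In case (G), the energy-averaged variance of the number of levels in it is at least $\sum_j\overline{\mathbb E\,\Pi_{jj}^2}$, up to the stated errors.

### 4.2 Weak hopping and the Thouless energy

We now let $N\to\infty$ under the following assumption, which says that the diagonal disorder is the largest energy scale.

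**(W)** The density $p$ is fixed, bounded, and continuous and positive at $E_0$. The window satisfies $\delta\to0$, and

$$\frac1N\sum_j\mathbb E\min\Big\{1,\ \frac1\delta\sum_k|X_{jk}|^2\Big\}\to0 .$$

The level spacing is $\Delta=1/Np(E_0)$. The number variance is

$$\mathcal V(L)=\overline{\operatorname{Var}\,\#\{\text{eigenvalues in }[E,E+L\Delta]\}} .$$

**Theorem 3.** *Assume (W). Let $\eta\ge1/N$ and $\eta(\ln N+1/\delta)\to0$. Then*

$$\frac{\overline{\operatorname{Var}\rho_\eta}}{p(E_0)^2}\ \ge\ \frac\Delta\pi\big[\bar\tau(\eta)-o(1/\eta)\big]. \tag{14}$$

*For every sequence $L\ge1$ with $L\Delta=o(\eta)$,*

$$\mathcal V(L)\ \ge\ \frac{L^2\Delta}{\pi}\big[\bar\tau(\eta)-o(1/\eta)\big]. \tag{15}$$

The proof is in Appendix C. To compare with (1), let $\Gamma=\Gamma_N$ satisfy

$$N\Gamma\to\infty,\qquad\Gamma\,(\ln N+1/\delta)\to0. \tag{16}$$

Suppose that the mean decay time is at least $1/\Gamma$, with the limits ordered as in the cavity method:

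$$\liminf_{\kappa\downarrow0}\ \liminf_{N\to\infty}\ \Gamma\,\bar\tau(\kappa\Gamma)\ge1 . \tag{17}$$

Applying (15) with $\eta=\kappa\Gamma$ and then letting $\kappa\downarrow0$ proves the following.

**Corollary.** *Under (W), (16) and (17), for every sequence $\omega=L\Delta$ with $\Delta\le\omega=o(\Gamma)$,*

$$\mathcal V(L)\ \ge\ (1-o(1))\,\frac{L^2\Delta}{\pi\Gamma}=\frac{1-o(1)}{2\pi^2}\Big(\frac{\omega}{E_{Th}}\Big)^2 . \tag{18}$$

The right side is exactly the contribution of the plateau in (1). The Wigner-Dyson number variance grows like $\ln L$. It is thus incompatible with (18) once $\omega$ exceeds a constant multiple of $E_{Th}\sqrt{\ln(\Gamma/\Delta)}$.

### 4.3 Lévy and finite-variance ensembles

In the Lévy-RP ensemble the entries $X_{jk}$, $j<k$, are i.i.d. Their law is invariant under a change of sign, and

$$\mathbb E\,e^{-t|X_{jk}|^2}=\exp(-\sigma^\mu N^{-\gamma}t^{a}),\qquad a=\mu/2 . \tag{19}$$

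The diagonal entries are i.i.d., real and independent of the rest, and they either vanish or obey (19). This includes the complex ensemble of Ref. [1] and its real counterpart. We consider the non-ergodic extended phase $1<\gamma<\mu<2$.

Let $r$ be the positive stable variable with $\mathbb Ee^{-tr}=e^{-t^a}$. For $s\ge0$, let $w(s)$ be the unique positive solution of

$$w^a=A_N\,\mathbb E(s+wr)^{1-a},\qquad A_N=2^{\mu-1}c_a\,\sigma^\mu N^{1-\gamma}p(E_0),\qquad c_a=\int_{\mathbb R}\frac{dv}{(1+v^2)^a}. \tag{20}$$

This is the cavity equation of Ref. [4], and also the saddle-point equation of Ref. [1] at $\omega=is$. Put

$$\frac1\Gamma=\mathbb E\,\frac1{w(0)\,r},\qquad\text{so that}\quad\Gamma\asymp N^{-(\gamma-1)/(\mu-1)} . \tag{21}$$

**Theorem 4.** *Let $p$ be fixed, bounded, and continuous and positive at $E_0$, and let $\delta\to0$.*

*(a) Consider the Lévy-RP ensemble with $1<\gamma<\mu<2$ and $\delta\gg N^{-2(\gamma-1)/\mu}$. Then (18) holds with $\Gamma$ given by (21). Moreover, for $\eta=\kappa\Gamma$ with fixed $\kappa>0$,*

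$$\frac{\overline{\operatorname{Var}\rho_\eta}}{p(E_0)^2}\ \ge\ (1-o(1))\,\frac\Delta\pi\,\mathbb E\,\frac1{2\eta+w(2\eta)\,r}. \tag{22}$$

*(b) Let $X$ be obtained from any Hermitian matrix with zero diagonal by multiplying its entries above the diagonal by independent uniform signs. If the golden-rule width $\Gamma=2\pi\|p\|_\infty N^{-1}\mathbb E\operatorname{Tr}X^2$ satisfies (16), then (18) holds. For $\eta=\kappa\Gamma$ with fixed $\kappa>0$,*

$$\frac{\overline{\operatorname{Var}\rho_\eta}}{p(E_0)^2}\ \ge\ (1-o(1))\,\frac{\Delta}{\pi(2\eta+\Gamma)} . \tag{23}$$

*(c) In (b), let $p$ be standard Gaussian, let $E_0=0$, and let the entries above the diagonal be i.i.d. centered circular complex Gaussians. Then (23) is an asymptotic equality, and so is (14) at $\eta=\kappa\Gamma$.*

Parts (a) and (b) are proved in Appendix D. The value in (c) agrees with the known result for the Gaussian model [2,5]. We prove it in Appendix E to show that the constant in (14) is optimal for extended states too.

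Lorentzian broadening evaluates the correlation function at $\omega=2i\eta$. The right side of (22) is therefore the high-frequency result, Eq. (34), of Ref. [1]. One convention needs care. That paper's $\Gamma_\omega$ is a full width in its Eqs. (21)-(22), but enters its Eqs. (34) and (38) as a half width. We use full widths throughout, as in Ref. [4]. The literal reading gives smaller right sides, so our bounds hold for it as well.

### 4.4 Critical ensembles and eigenvector entropy

At an Anderson transition $P(t)$ is expected to decay as a power while $K(t)$ stays of order one. Theorem 1 is then far from an equality, and a logarithmic average of local quantities does better. Let $\psi_n$ be the normalized eigenvectors, and define

$$S=-\frac1N\,\mathbb E\sum_{n,j}|\psi_n(j)|^2\ln|\psi_n(j)|^2 .$$

**Theorem 5.** *There is an absolute constant $C$ such that, in case (G), for every $X$ and every $1\le WT\le N$,*

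$$\int_{1/W}^\infty K(t)\,e^{-t/T}\,\frac{dt}t+S\ \ge\ \ln(WT)-2\ln\ln N-C . \tag{24}$$

The proof is in Appendix F. Take $T=N/W$, and let $\bar\chi$ be the integral in (24) divided by $\ln N$. This is the compressibility averaged over the spectrum and over logarithmic time. With $D_1=S/\ln N$ we obtain

$$\bar\chi+D_1\ge1-O(\ln\ln N/\ln N). \tag{25}$$

This is one half of the relation conjectured in Ref. [11], in averaged form. It applies to the power-law banded and ultrametric ensembles considered there, since both have independent Gaussian diagonal entries.

## 5 Discussion and Conclusions

The plateau $\Delta/\pi\Gamma$ of Ref. [1] is the smallest one compatible with a mean decay time $1/\Gamma$, in the sense of (18). Sparsity, geometry, heavy tails and correlations between hopping amplitudes cannot lower it. Up to the square root of a logarithm, $\sqrt{\Delta\Gamma/2\pi}$ is thus an upper limit for the range of Wigner-Dyson rigidity in the class of Sec. 4.2. Parts (b) and (c) of Theorem 4 also give the Gaussian RP model an extremal property. At the center of a Gaussian band and at the miniband scale, it asymptotically minimizes the DoS variance among random-sign hoppings with the same $\mathbb E\operatorname{Tr}X^2$.

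Theorems 1, 2 and 5 do not require weak hopping. With Gaussian site energies they apply to the Anderson model on any finite graph and to the quantum random energy model.

The bounds concern ensemble variances averaged over energy, without sample-by-sample unfolding. They do not bound $R(\omega)$ pointwise and do not address the oscillating term in (1). We do not claim equality in (22) or (25). Finally, the proofs use one independent random variable per site. They do not cover spin chains with local random fields, whose diagonal energies are strongly correlated.

## A General diagonal density

We prove Proposition 1 in case (D), with $\|m\|=1$. Put

$$W=\frac{h}{\sqrt{72\ln N}},\qquad q(x)=\inf_{|y-x|<h/2}p(y).$$

Let $n_h$ be the density of a centered Gaussian of variance $W^2$, conditioned to lie in $(-h/2,h/2)$. For $|u|<h/2$ we have $\theta(x)p(x)\le q(x-u)\le p(x)$. Hence

$$\theta p\le q*n_h\le p .$$

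Each $d_j$ can therefore be sampled as follows. With probability $\int q$, put $j$ in $J$ and set $d_j=e_j+u_j$. Here $e_j$ has density proportional to $q$, and $u_j$ is independent with density $n_h$. Otherwise, sample $d_j$ from the density proportional to $p-q*n_h$. Then

$$\mathbb P(j\in J\mid H)=\frac{(q*n_h)(d_j)}{p(d_j)}\ge\theta(d_j). \tag{26}$$

Condition on everything except $(u_j)_{j\in J}$. This vector is Gaussian conditioned on an event $\Omega$, with

$$\beta:=\mathbb P(\Omega^c)\le2Ne^{-h^2/8W^2}=2N^{-8}.$$

Let the subscripts $0$ and $\Omega$ refer to the unconditioned and the conditioned Gaussian law. Put $F=\operatorname{Tr}f(H)$ and $Z=\sum_{j\in J}|f'(H)_{jj}|^2$. Since $|F|\le N$,

$$\operatorname{Var}_0F\le\mathbb E_0|F-\mathbb E_\Omega F|^2\le(1-\beta)\operatorname{Var}_\Omega F+4N^2\beta,\qquad(1-\beta)\,\mathbb E_\Omega Z\le\mathbb E_0Z .$$

We also have $\sqrt{5\ln N}/W\le t_0$ and $(N^{-2}+4N^2\beta)/(1-\beta)\le2N^{-2}$. Thus (9) gives

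$$\mathbb E_\Omega Z\le(T+t_0)^2(\operatorname{Var}_\Omega F+2N^{-2}).$$

Averaging over the conditioning and using (26) proves (8). ∎

## B Localization in energy

We prove Theorem 2. Write

$$Y(E)=\operatorname{Tr}g(H-E),\qquad y_j(E)=g(H-E)_{jj},\qquad\hat v(t)=\int v(E)e^{itE}dE.$$

By (7), $\varphi(E)=\int e^{iuE}m(du)$ with $\|m\|\le1$ and $m$ supported in $[-1/\delta,1/\delta]$. Define

$$f_t(\lambda)=\int\varphi(E)e^{itE}g(\lambda-E)\,dE=\int m(du)\,\hat g(-t-u)\,e^{i(t+u)\lambda}.$$

Its frequencies are bounded in modulus by $|t|+1/\delta$. By Young's inequality and Plancherel's theorem, the total variation $M(t)$ of its Fourier measure obeys $\int M^2dt\le2\pi\|g\|_2^2$. Moreover,

$$\operatorname{Tr}f_t(H)=\widehat{\varphi Y}(t),\qquad f_t'(H)_{jj}=it\,\widehat{\varphi y_j}(t)+\widehat{\varphi'y_j}(t).$$

Put $\alpha=\epsilon/4$ and $t_1=(t_0+1/\delta)/\alpha$. For $|t|\ge t_1$, Proposition 1 gives

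$$\sum_j\mathbb E\,\theta(d_j)\Big|\widehat{\varphi y_j}(t)+\frac{\widehat{\varphi'y_j}(t)}{it}\Big|^2\le(1+\alpha)^2\Big(\operatorname{Var}\widehat{\varphi Y}(t)+\frac{2M(t)^2}{N^2}\Big). \tag{27}$$

Introduce

$$U=\sum_j\mathbb E\,\theta(d_j)\!\int\varphi^2|y_j|^2dE,\qquad V=\int\varphi^2\operatorname{Var}Y\,dE+\frac{2\|g\|_2^2}{N^2}.$$

Both are finite, since $\|y_j\|_2\le\|g\|_2$. Express $U$ as an integral over $t$ by Plancherel's theorem, and let $U_<$ be the part with $|t|<t_1$. We have $\|\varphi y_j\|_1\le\|g\|_1$, while (6) gives $\mathbb E\|\varphi y_j\|_1\le\|p\|_\infty\|g\|_1\|\varphi\|_1$. Therefore

$$U_<\le\frac{t_1}\pi\sum_j\mathbb E\|\varphi y_j\|_1^2\le\frac{t_1}{\pi}N\|p\|_\infty\|g\|_1^2\|\varphi\|_1 .$$

Integrate (27) over $|t|\ge t_1$ with measure $dt/2\pi$. Since $|\varphi'|\le\varphi/\delta$, the term containing $\varphi'$ has norm at most $\sqrt U/(\delta t_1)\le\alpha\sqrt U$. The triangle inequality gives

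$$\sqrt U\le\sqrt{(1+\alpha)^2V+U_<}+\alpha\sqrt U .$$

Hence $V\ge(1-4\alpha)U-U_<$. Dividing by $\|\varphi\|_2^2$ proves (13). ∎

## C Reduction to the mean decay time

We prove Theorem 3.

**1. The self-energy is small on the scale of the band.** The function $\Sigma_j$ is the Stieltjes transform of a positive measure of mass $\|x_j\|^2$. Its imaginary part at height $\eta$ has $L^1$ norm $\pi\|x_j\|^2$, and its real part is the corresponding Hilbert transform. By Kolmogorov's weak-type $(1,1)$ inequality, the set $\{E:|\Sigma_j(E+i\eta)|>c\}$ has length at most $C\|x_j\|^2/c$.

The density of $E$ is at most $C/\delta$, so this set has probability at most $\min\{1,C\|x_j\|^2/c\delta\}$. Assumption (W) now gives

$$\zeta_j(E+i\eta)\to E_0\quad\text{in probability with respect to }\langle\cdot\rangle. \tag{28}$$

**2. Proof of (14).** Use case (D). Let $h\to0$ and $\epsilon\to0$ so slowly that $(t_0+1/\delta)/\epsilon=o(1/\eta)$. Integration over $d_j$ gives

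$$\mathbb E_{d_j}\big[\theta(d_j)\rho_j^2\big]=\frac{\tau_j}\pi\int(\theta p)(\operatorname{Re}\zeta_j+v\operatorname{Im}\zeta_j)\,\frac{2\,dv}{\pi(1+v^2)^2}.$$

The integral is bounded by $\|p\|_\infty$. By (28) it tends to $p(E_0)$ in probability. Since $\tau_j\le1/2\eta$,

$$\langle\theta(d_j)\rho_j^2\rangle=\frac{p(E_0)}\pi\,\bar\tau(\eta)+o(1/\eta). \tag{29}$$

Apply (13) to the Lorentzian $\ell(x)=\eta/\pi(x^2+\eta^2)$. Then $\ell(H-E)_{jj}=\rho_j$, and both error terms are $o(N/\eta)$. This proves (14).

**3. Proof of (15).** Let $\omega=L\Delta$, $g=\omega^{-1}\mathbf 1_{[0,\omega]}$ and $y_j(E)=g(H-E)_{jj}$. The logarithmic derivative of $\ell$ is bounded by $1/\eta$, so

$$\ell*y_j\ge e^{-\omega/\eta}\rho_j .$$

Split $\ell=\ell_1+\ell_2$, where $\ell_1$ is the restriction to $|x|\le b:=\sqrt{\eta\delta}$. Jensen's inequality and $|\varphi'|\le\varphi/\delta$ give

$$\int\varphi^2(\ell_1*y_j)^2\,dE\le e^{2b/\delta}\int\varphi^2y_j^2\,dE .$$

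For the other part, $\ell_2*y_j\le\|\ell_2\|_\infty$, and $\mathbb E\,\ell_2*y_j\le\|p\|_\infty\|\ell_2\|_1$ by (6). Hence

$$\mathbb E(\ell_2*y_j)^2\le C\eta^2/b^3=o(1/\eta).$$

The left side of (29) is $O(1/\eta)$, so the triangle inequality yields

$$\langle\theta(d_j)y_j^2\rangle\ge\langle\theta(d_j)\rho_j^2\rangle-o(1/\eta).$$

Apply (13) to $g$. Its errors are $o(N/\eta)$ because $\omega\ge\Delta$. Multiplying by $\omega^2$ and using (29) proves (15). ∎

## D The cavity equation as an inequality

### D.1 Lévy hopping

By (19), $\sum_k|X_{jk}|^2$ is stochastically at most $(\sigma^\mu N^{1-\gamma})^{1/a}r$. This gives (W). Conditions (16) follow from (21), since $\gamma<\mu$ and $\mu-1<\mu/2$.

Equation (20) is equivalent to

$$1=A_Nw^{1-2a}\,\mathbb E(s/w+r)^{1-a}. \tag{30}$$

Since $1/2<a<1$, the right side decreases strictly from infinity to zero. The solution is therefore unique, and $w(s)/\Gamma$ is a continuous function of $s/\Gamma$ that does not depend on $N$.

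Fractional moments of the resolvent are a standard tool for Lévy matrices [16]. The cavity method neglects both the off-diagonal terms of the self-energy and the fluctuations of these moments. We use Jensen's inequality to show that the two omissions have the same sign.

Let $\eta=\kappa\Gamma$ and $s=2\eta$. In this subsection $\mathbb E$ includes the energy average. Let $H_n$ be the upper left $n\times n$ corner of $H$. For its last site, denote the quantity (4) by $\zeta_{[n]}$, and put $Y_n=2\operatorname{Im}\zeta_{[n]}$ and $b_n=\operatorname{Im}[(H_n-z)^{-1}]_{nn}$. Define $u<\infty$ by

$$u^a=\sigma^\mu N^{1-\gamma}\max_{n\le N}\mathbb E(2b_n)^a .$$

We have $Y_n=s+2x^\dagger Bx$, where $B=\operatorname{Im}(H_{n-1}-z)^{-1}$ is independent of the column $x$. Apply Jensen's inequality to the signs of the entries of $x$, then use (19), then apply Jensen's inequality again. By exchangeability of the sites,

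$$\begin{aligned}\mathbb Ee^{-tY_n}&\ge e^{-ts}\,\mathbb E\exp\Big(-2t\sum_k|x_k|^2B_{kk}\Big)\\&=e^{-ts}\,\mathbb E\exp\Big(-\sigma^\mu N^{-\gamma}t^a\sum_k(2B_{kk})^a\Big)\ \ge\ e^{-ts-(ut)^a}=\mathbb Ee^{-t(s+ur)}.\end{aligned}$$

Integrating this against $dt$, and its complement against $t^{-1-q}dt$, gives

$$\mathbb E\frac1{Y_n}\ge\mathbb E\frac1{s+ur},\qquad\mathbb EY_n^q\le\mathbb E(s+ur)^q\quad(0<q<a). \tag{31}$$

Integration over $d_n$ gives

$$\mathbb E(2b_n)^a=2^{\mu-1}c_a\,\mathbb E\big[Y_n^{1-a}\,\tilde p(\zeta_{[n]})\big],\qquad\tilde p(\zeta)=\frac1{c_a}\int\frac{p(\operatorname{Re}\zeta+v\operatorname{Im}\zeta)}{(1+v^2)^a}\,dv .$$

The function $\tilde p$ is bounded and tends to $p(E_0)$ as $\zeta\to E_0$. The proof of (28) applies uniformly in $n\le N$. Since $1-a<1/2<a$, Hölder's inequality and (31) yield

$$\mathbb E\big[Y_n^{1-a}|\tilde p(\zeta_{[n]})-p(E_0)|\big]\le o(1)\big(\mathbb EY_n^{1/2}\big)^{2(1-a)}\le o(1)\,(s+u)^{1-a}.$$

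Also $\mathbb E(s+ur)^{1-a}\ge\mathbb P(r\ge1)(s+u)^{1-a}$. Using (31) with $q=1-a$ and maximizing over $n$, we arrive at

$$u^a\le(1+o(1))\,A_N\,\mathbb E(s+ur)^{1-a}.$$

If $u>w(s)$, comparison with (30) gives $(u/w(s))^{2a-1}\le1+o(1)$. Thus $u\le(1+o(1))w(s)$ in all cases. The first inequality in (31), at $n=N$, becomes

$$\bar\tau(\eta)\ge(1-o(1))\,\mathbb E\frac1{2\eta+w(2\eta)r}. \tag{32}$$

The right side is of order $1/\eta$, so (14) gives (22). Letting $\kappa\downarrow0$ and using Fatou's lemma gives (17), and hence (18). ∎

### D.2 Finite variance

Assumption (W) holds because $\Gamma/\delta\to0$. Averaging over the signs in row $j$ and using (6) gives

$$\mathbb E\operatorname{Im}\Sigma_j=\sum_{k\ne j}\mathbb E\big[|X_{jk}|^2\operatorname{Im}G^{(j)}_{kk}\big]\le\pi\|p\|_\infty\sum_k\mathbb E|X_{jk}|^2. \tag{33}$$

Hence $\langle1/\tau_j\rangle\le2\eta+\Gamma$, and Jensen's inequality gives $\bar\tau(\eta)\ge1/(2\eta+\Gamma)$. This implies (17), and with (14) it implies (23). ∎

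## E The Gaussian ensemble attains the bound

Let $v=\mathbb E|X_{12}|^2$, so that $\Gamma=2\pi p(0)(N-1)v$. The estimates below are uniform for $\eta\asymp\Gamma$ and also hold for minors of $H$.

By (4), $\operatorname{Tr}G-\operatorname{Tr}G^{(j)}=\zeta_j'G_{jj}$, where the prime denotes $\partial_z$. Reveal the upper left corners of $H$ one at a time. The term $\operatorname{Tr}G^{(j)}$ drops out of the $j$-th martingale increment, so

$$\operatorname{Var}\operatorname{Tr}G\le\sum_j\mathbb E|\zeta_j'G_{jj}|^2,$$

and likewise for the imaginary parts. Integration over $d_j$ gives

$$\operatorname{Var}\operatorname{Tr}G\le2\pi p(0)\sum_j\mathbb E|\zeta_j'|^2\tau_j,\qquad\operatorname{Var}(N\rho_\eta)\le\frac{p(0)}\pi\sum_j\mathbb E|\zeta_j'|^2\tau_j . \tag{34}$$

Since $|\zeta_j'|\le\operatorname{Im}\zeta_j/\eta$, Eq. (33) shows that, at every $E$,

$$\mathbb E|\zeta_j'|^2\tau_j\le\frac{\mathbb E\operatorname{Im}\zeta_j}{2\eta^2}\le\frac C\Gamma . \tag{35}$$

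The conditional variance of $\Sigma_j$ given the minor is $v^2\eta^{-1}\operatorname{Tr}\operatorname{Im}G^{(j)}$. Together with (6), (34) and (35), this gives

$$\mathbb E\big|\Sigma_j-v\,\mathbb E\operatorname{Tr}G^{(j)}\big|^2\le C\Gamma/N=o(\Gamma^2).$$

Now $\mathbb EG_{kk}=\mathbb E\,m_p(\zeta_k)$, where $m_p(\zeta)=\int p(x)(x-\zeta)^{-1}dx$. For Gaussian $p$, this function is bounded in the upper half-plane and tends to $i\pi p(0)$ as $\zeta\to0$. Boundedness gives $\Sigma_j=O(\Gamma)$ in $L^2$, for $H$ and for its minors. Inserting this back, we find $\Sigma_j(z)=i\Gamma/2+o(\Gamma)$ in $L^2$ whenever $z\to0$ with $\operatorname{Im}z\asymp\Gamma$.

Cauchy's formula on a circle of radius $\eta/2$ then gives $\zeta_j'\to1$ in $L^2$. Also $(2\eta+\Gamma)\tau_j$ is bounded and tends to one in probability. Energies $|E|>\sqrt\delta$ have vanishing weight in (7) and are controlled by (35). Thus both $\bar\tau(\eta)$ and $\langle|\zeta_j'|^2\tau_j\rangle$ equal $(1+o(1))/(2\eta+\Gamma)$. The second inequality in (34) now matches (14) and (23). ∎

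## F The entropy bound

We prove Theorem 5. By scaling, shifting and conditioning, we may take the $d_j$ standard Gaussian and $X$ deterministic. Put $F=\operatorname{Tr}e^{itH}$ with $t>0$, and $V=\operatorname{Var}F=NK(t)$. Let $\mathbb E_j$ be the average over $d_j$.

### F.1 An inequality at fixed time

We claim that

$$\sum_j\operatorname{Im}\mathbb E\big[(F-\mathbb E_jF)^*\,\partial_jF\big]\le tV+\frac V2\ln\frac{N^2}V+C\sum_j\mathbb E|F-\mathbb E_jF|^2 , \tag{36}$$

where $\partial_j=\partial/\partial d_j$. We may assume $V>0$.

Let $n(x)$ be the standard Gaussian density and $q$ its convolution with the standard Cauchy density. For an entire function $f$ that is bounded in every half-plane $\operatorname{Im}x\ge-b$, set

$$Q(f)=\int|f(x-i)|^2q(x)\,dx .$$

By the Poisson formula, $f(x)$ is the Cauchy average of $f(x+\cdot-i)$. This is the identity behind Lloyd's model [17]. With $f^\circ=f-\mathbb Ef$, it gives

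$$Q(f)=|\mathbb Ef|^2+Q(f^\circ),\qquad Q(f^\circ)\ge\|f^\circ\|^2_{L^2(n)} .$$

Identify $L^2(n)$ with $L^2(dx)$ through $u=f\sqrt n$, and let $k=-i\,d/dx$ act on $u$. Then $(f,kf)=\operatorname{Im}\mathbb E[f^*f']$. We have $|u(x-i)|^2=e^{1/2}|f(x-i)|^2n(x)$, and $q/n$ is bounded below by a positive constant. A contour shift and Plancherel's theorem therefore give

$$Q(f)\ge c\int|u(x-i)|^2dx=c\,\|e^kf\|^2$$

with an absolute constant $c>0$.

Let $\Pi$ be the projector onto constants. For $M<\infty$ define the bounded positive operators

$$B_0=\tfrac12\big(1+c\,e^{2\min(k,M)}\big),\qquad B=\Pi+\Pi^\perp B_0\Pi^\perp .$$

The preceding estimates show that $(f,Bf)\le Q(f)$. Expansion in an orthonormal basis extends this to Hilbert-space-valued $f$, so it can be applied to one coordinate after another.

The function $F$ is entire, and $|F|\le Ne^{tb}$ when all $\operatorname{Im}d_j\ge-b$. Since $B1=1$, the centered function $F^\circ=F-\mathbb EF$ satisfies

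$$(F^\circ,B^{\otimes N}F^\circ)\le(F,B^{\otimes N}F)\le\int|F(x_1-i,\dots,x_N-i)|^2\prod_jq(x_j)\,dx_j\le N^2e^{2t}.$$

Jensen's inequality for the spectral measure of $B^{\otimes N}$ gives

$$\sum_j\big(F^\circ,(\ln B)_jF^\circ\big)\le V\ln\frac{N^2e^{2t}}V .$$

The logarithm is operator concave, so the logarithm of a compression is at least the compression of the logarithm [18]. Hence

$$\ln B\ge\Pi^\perp(\ln B_0)\Pi^\perp\ge\Pi^\perp\big(2\min(k,M)+\ln(c/2)\big)\Pi^\perp .$$

The gradient of $F$ is bounded, so we may let $M\to\infty$ by dominated convergence. This proves (36).

### F.2 Integration over time

Let $H'$ be $H$ with $d_j$ replaced by an independent copy $d_j'$, and put $F'=\operatorname{Tr}e^{itH'}$. For $y>0$ define

$$J_j(y)=\int_0^\infty\frac{e^{-yt}}{t^2}\operatorname{Im}\mathbb E\big[(F-F')^*\partial_jF\big]\,dt .$$

Here $\partial_jF=it\int e^{it\lambda}\nu_j(d\lambda)$ and $|F-F'|\le t|d_j-d_j'|$, which justifies Fubini's theorem. We use

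$$\int_0^\infty e^{-yt}(\cos\alpha t-\cos\beta t)\frac{dt}t=\frac12\ln\frac{\beta^2+y^2}{\alpha^2+y^2}.$$

With $z=\lambda+iy$, this gives

$$J_j(y)=\mathbb E\int\nu_j(d\lambda)\ln\left|\frac{\det(H'-z)}{\det(H-z)}\right|=\mathbb E\int\nu_j(d\lambda)\ln\left|\frac{d_j'-\zeta_j(z)}{d_j-\zeta_j(z)}\right| .$$

The last ratio is at most $1+|d_j-d_j'|/y$ in modulus. For a lower bound, note that $d_j'$ is independent of $H$ and that $\mathbb E\ln|d_j'-\zeta|\ge-C$ uniformly in $\zeta$. At an eigenvalue $\lambda_n$ we also have $|G_{jj}(\lambda_n+iy)|\ge|\psi_n(j)|^2/y$. Consequently

$$\ln\frac1y-S-C\ \le\ \frac1N\sum_jJ_j(y)\ \le\ \ln\Big(1+\frac2y\Big). \tag{37}$$

Let $\xi$ be the difference of the eigenvalue counting functions of $H$ and $H'$. By interlacing, $|\xi|\le1$ and $\int|\xi|=|d_j-d_j'|$. Since $|F-F'|=t|\hat\xi(t)|$, Plancherel's theorem gives

$$\int_0^\infty\mathbb E|F-\mathbb E_jF|^2\,\frac{dt}{t^2}\le\pi\,\mathbb E|d_j-d_j'|\le C. \tag{38}$$

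Put $y=1/T$ and $y'=(\ln N)^{-2}$. We may assume $y<y'$, since otherwise (24) is trivial. Then

$$0\le e^{-yt}-e^{-y't}\le e^{-yt}\min(1,y't).$$

The Gaussian Poincaré inequality gives $K\le t^2$. Hence $K\ln(N/K)\le K\ln N+\min(1,t)$.

Multiply (36) by $(e^{-yt}-e^{-y't})/Nt^2$ and integrate over $t>0$. With $I=\int_0^\infty Ke^{-yt}dt/t$, Eqs. (37) and (38) yield

$$\ln T-S-2\ln\ln N-C\le\Big(1+\frac1{2\ln N}\Big)I .$$

If $I\le\ln N$, the right side is at most $I+1/2$. If $I>\ln N$, then $I\ge\ln T$ directly. Finally, the part of $I$ with $t<1$ is at most $1/2$. This proves (24). ∎
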